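# When Does Re-Planning Hurt? Online Coordinated Charging under General Battery Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online charging algorithms for plug-in electric vehicles (PEVs), such as ORCHARD, are built on Optimal Available (OA), which re-optimizes the schedules of all parked vehicles whenever a new one arrives. For quadratic cost and constant rate limits, OA is known to be 4-competitive. In this paper, we ask how far that guarantee depends on the battery model. If each rate limit is a positive nonincreasing function of the state of charge, the ratio of OA is still exactly 4. If the function need not be monotone, the ratio is $\Theta(N)$ for $N$ vehicles. If each vehicle has an arbitrary convex set of nonnegative charging profiles, the ratio is $(4/\pi^2+o(1))\ln^2N$, and in this case the lower bound holds for every speeding factor. Finally, we give a small modification of OA that coincides with it under nonincreasing limits, is 4-competitive under convex constraints, and is $(3+2\sqrt2)$-competitive in general. By known load-balancing lower bounds, these last two ratios are optimal for deterministic algorithms.

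## I. INTRODUCTION

### A. Background and Contributions

A charging station that cannot predict arrivals has a natural policy. At each arrival it computes the cheapest schedule for the vehicles present, and it follows that schedule until the next one comes. This is OA, or model predictive control without forecasts. The ORCHARD algorithm of Tang, Bi and Zhang [1] solves the same problem and then raises the total charging rate by a speeding factor $q\ge1$.

In [1], the battery of PEV $i$ is described by a constant rate limit $U_i$, and this limit is what separates charging from classical speed scaling. Real batteries are more complicated. Their limit falls as they fill [7], and a battery management system may impose constraints that couple different times. OA is defined for all such constraints. It also looks safe, since each new plan is at least as cheap as inserting the newcomer into the old plan.

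We ask *for which battery constraints re-planning remains competitive, and how much it can lose otherwise.* Table I gives the answers for quadratic cost. They hold for every way of breaking ties.

**Table I. Competitive ratios with at most $N$ PEVs**

| Battery constraint | OA | HWM (Section V) |
|---|---|---|
| Constant limit | tends to 4 (known [5]) | same as OA |
| Limit nonincreasing in the state of charge | tends to 4 (Theorem 1) | same as OA |
| Arbitrary limit depending on the state of charge | $\Theta(N)$ (Theorem 2) | at most $3+2\sqrt2$ |
| Arbitrary convex set of profiles | $(4/\pi^2+o(1))\ln^2N$ (Theorem 3) | at most 4 |

Thus the usual tapering of a battery costs nothing, even when it makes the scheduling problem nonconvex. In the last two rows, OA is unboundedly worse than the greedy rule that schedules each PEV once and never revises. The instances that show this are adversarial constructions, not models of existing batteries.

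The results share one explanation. OA is safe if the load planned for a given time never decreases from one plan to the next. Under convex constraints it can decrease, but successive plans behave like partial sums of an orthogonal series, and the Rademacher–Menshov inequality limits the damage. This suggests the High-Water Mark (HWM) algorithm, which remembers the largest load ever planned for each time.

### B. Related Work

Yao, Demers and Shenker [2] introduced OA for speed scaling with power $s^\alpha$. Its ratio is $\alpha^\alpha$ [2], [3], which equals 4 for quadratic cost. The speeding factor originates in [4]. For ORCHARD under constant limits, [1] reports a ratio of 2.39, and nothing below relies on that bound. The ratio $\alpha^\alpha$ of OA was extended to multiprocessors with migration in [6] and to constant job-specific limits by Winschermann et al. [5], which is the closest earlier result. Monotonicity of successive plans is the central idea of these analyses, and we use it too. We know of no competitive analysis of OA for state-dependent limits or general convex constraints. Our Lemma 2 is related to the feasibility criterion of Dertouzos and Mok [8] for simultaneously released tasks.

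Algorithms that never revise a decision are well understood in online load balancing with squared loads. Greedy is $(3+2\sqrt2)$-competitive [9], which is optimal for deterministic algorithms [10], and the optimal fractional ratio is 4 [11]. Our analysis of HWM adapts these standard arguments. Its purpose is to obtain their guarantees while keeping the behavior of OA on ordinary batteries.

The logarithmic maximal inequality for orthogonal series is due to Rademacher and Menshov; see [12] for its history and constants. The constant $1/\pi$ is familiar from triangular truncation of matrices [13]. We prove the version we need, in which the increments have unequal lengths and need not be orthogonal. The logarithmic spikes in our lower bound come from Menshov's classical Hilbert-matrix example. The main work is to make OA generate them using nonnegative loads, without losing in the constant.

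Section II sets up the model. Section III treats state-dependent limits, and Section IV treats convex constraints. Section V presents HWM, and Section VI concludes.

## II. OFFLINE CHARGING WITH GENERAL BATTERY CONSTRAINTS

### A. Problem Formulation

There are $N$ PEVs with arrival times $0\le t_1\le\dots\le t_N$. PEV $i$ has a demand $D_i$ and departs at $t_i^{(e)}\le T$. Its battery constraint is a nonempty, weakly compact set $\mathcal X_i\subset L^2[0,T]$ of *admissible profiles*. Each $x\in\mathcal X_i$ is nonnegative, vanishes outside $[t_i,t_i^{(e)}]$, and has integral $D_i$. A schedule selects $x_i\in\mathcal X_i$ for every $i$. Its total rate is $s=\sum_i x_i$, and its cost is $\int(as+bs^2)\,dt$ with $a\ge0$ and $b>0$, as in [1].

We consider three classes of constraints.

1. **State-dependent limit.** With $z(t)=\int_0^t x$, the constraint is $x(t)\le U_i(z(t))$ almost everywhere. The function $U_i$ is Borel, bounded, and bounded away from zero.
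2. **Tapering limit.** This is a state-dependent limit with $U_i$ nonincreasing. Constant limits are a special case. The set $\mathcal X_i$ need not be convex.
3. **Convex constraint.** The set $\mathcal X_i$ is convex and otherwise arbitrary.

### B. Model Transformation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The cost equals $a\sum_iD_i+b\|s\|^2$, so we work with $\|s\|^2$. Upper bounds on ratios then hold for every $a\ge0$. Lower bounds for OA carry over by scaling all rates up. We fix an offline optimal schedule $(x_i^*)$ with total rate $s^*$.

For a state-dependent limit, let
$$\Theta_i(z)=\int_0^z\frac{d\zeta}{U_i(\zeta)},$$
the least time needed to deliver energy $z$. By change of variables, the limit holds if and only if $t\mapsto\Theta_i(z(t))$ is 1-Lipschitz. This condition is preserved under uniform convergence of $z$, so $\mathcal X_i$ is weakly compact.

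## III. ONLINE ALGORITHM

### A. Online Charging and Performance Metric

An online algorithm learns $\mathcal X_i$ at time $t_i$ and must realize an admissible profile for every PEV. All algorithms are deterministic, and simultaneous arrivals are handled in index order.

**Definition 1.** An algorithm is $\rho$-*competitive* on a class of instances if its total rate always satisfies $\|s\|^2\le\rho\|s^*\|^2$. Its *competitive ratio* is the least such $\rho$.

### B. The Optimal Available Algorithm

At time $t_j$, a *continuation* of PEV $i\le j$ is an admissible profile that agrees with what has been executed on $[0,t_j]$. Let $\mathcal C_j$ be the set of sums of continuations of PEVs $1,\dots,j$. OA selects continuations whose sum $p_j$ has least norm in $\mathcal C_j$, and follows them until the next arrival. The *plan* $p_j$ includes the past, so the realized total rate is $p_N$. Put $p_0=0$.

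Two facts follow from the definition:

- **(F1)** $p_{j-1}+x_j^*\in\mathcal C_j$.
- **(F2)** For $k\ge j$, the plan $p_k$ is pointwise at least some member of $\mathcal C_j$.

We will use the variational inequality
$$\langle p_j,\,p-p_j\rangle\ge0\qquad\text{for all }p\in\mathcal C_j, \tag{1}$$
which holds automatically when $\mathcal C_j$ is convex.

**Lemma 1.** Suppose that (1) holds for every $j$. Then
$$\|p_N\|^2\le2\,\big\langle\max_jp_j,\;s^*\big\rangle, \tag{2}$$
$$\|p_k-p_j\|^2\le\|p_k\|^2-\|p_j\|^2\qquad(0\le j\le k\le N). \tag{3}$$

*Proof:* By (F1) and (1),
$$\|p_j\|^2-\|p_{j-1}\|^2\le2\langle p_j,p_j-p_{j-1}\rangle\le2\langle p_j,x_j^*\rangle.$$
Summing over $j$ gives (2). By (F2), (1) and $p_j\ge0$, we have $\langle p_j,p_k-p_j\rangle\ge0$, which is equivalent to (3). ∎

### C. Competitive Ratio under Tapering Limits

Fix $\tau=t_j$, and let $z_i(\tau)$ be the energy delivered to PEV $i\le j$ so far. Define its *lazy curve* $L_i$ on $[\tau,T]$ by
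$$\Theta_i(L_i(t))=\max\big\{\Theta_i(z_i(\tau)),\ \Theta_i(D_i)-(t_i^{(e)}-t)^+\big\}.$$
This is the cumulative energy of the continuation that waits as long as possible. Every continuation satisfies $z_i\ge L_i$. Let $L=\sum_iL_i$, and let $\hat L$ be its least concave majorant on $[\tau,T]$.

**Lemma 2.** Under tapering limits, there are continuations with $\sum_iz_i=\hat L$ on $[\tau,T]$.

*Proof:* Replace each $U_i$ by the nonincreasing step function $V_i=\lceil mU_i\rceil/m$, keeping $\hat L$ unchanged. Consider the schedules on $[\tau,T]$ that start from the current state, are feasible for these larger limits, and satisfy $Z:=\sum_iz_i\le\hat L$. The lazy schedule is one of them. By compactness, one of them minimizes $\int (Z')^2$.

Cut $[\tau,T]$ into finitely many pieces so that no piece contains a departure in its interior and, on each piece, every $z_i$ stays in the closure of one step of $V_i$. Replace every $z_i$ by its chord on each piece. This respects the limits. It preserves $Z\le\hat L$ because $\hat L$ is concave, and it does not increase the cost. We may therefore take all $z_i$ to be piecewise linear.

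Suppose that $Z'$ jumps upward by $\Delta>0$ at a time $v$. Then some PEV $i$ has rates $x^-<x^+$ immediately before and after $v$. Take $0<\theta<\frac12\min\{\Delta,x^+-x^-\}$ and a small $\delta>0$. Raise the rate of this PEV by $\theta$ on $[v-\delta,v]$, and lower it by $\theta$ on $[v,v+\delta]$.

The new rates lie in $[0,x^+]$. Since $V_i$ is nonincreasing, $x^+\le V_i(z)$ for all $z<z_i(v+\delta)$, so the limit is respected. The new $Z$ is convex on $[v-\delta,v+\delta]$ and has the same end values. Hence it lies below its chord, and so below $\hat L$. The cost has strictly decreased, a contradiction. Thus $Z$ is concave.

Let $m\to\infty$. Along a subsequence the curves converge uniformly. The functions $\int_0^z d\zeta/V_i$ converge uniformly to $\Theta_i$, so the limiting curves are continuations for the original limits. Their sum is concave and lies between $L$ and $\hat L$. It therefore equals $\hat L$. ∎

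**Theorem 1.** Under tapering limits, the plans of OA satisfy $p_1\le p_2\le\dots\le p_N$, and OA is 4-competitive. The constant 4 cannot be lowered.

*Proof:* Let $Z$ be the total cumulative energy of any continuations at time $\tau=t_j$. Then $Z\ge L$, and $Z=\hat L$ at both ends of $[\tau,T]$. The nonnegative measure $-d\hat L'$ is carried by $\{\hat L=L\}$. Integration by parts gives
$$\int_\tau^T\hat L'\,(Z'-\hat L')\,dt=\int(Z-\hat L)\,(-d\hat L')\ge0.$$
Together with Lemma 2, this shows that $\hat L'$ is the unique optimal total rate on $[\tau,T]$ and that (1) holds.

The old plan $p_{j-1}$ is still optimal among the continuations of PEVs $1,\dots,j-1$ at time $\tau$. By the same argument, on $[\tau,T]$ it is the slope of the least concave majorant of $L-L_j$.

For any $c$, the slope of the least concave majorant of a continuous function $f$ exceeds $c$ precisely to the left of the smallest maximizer of $f(u)-cu$, up to a null set. Adding the nondecreasing function $L_j$ cannot move that maximizer to the left. Hence $p_j\ge p_{j-1}$.

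Now (2) gives $\|p_N\|^2\le2\|p_N\|\,\|s^*\|$. Tightness already holds for constant limits so large that they never bind [2], [3], [5]. ∎

### D. Competitive Ratio under Non-Monotone Limits

We now drop monotonicity. In the following instance only one PEV has any flexibility, and OA postpones it until none is left.

**Theorem 2.** OA is $N$-competitive under arbitrary battery constraints. Under state-dependent limits that are step functions, its competitive ratio is $\Omega(N)$.

*Proof:* By (F1), $\|p_j\|\le\|p_{j-1}\|+\|x_j^*\|$. Hence
$$\|p_N\|^2\le N\sum_j\|x_j^*\|^2\le N\|s^*\|^2,$$
where the last step uses nonnegativity. We prove the lower bound in four steps.

*Step 1: The leader.* Fix $k\ge2$ and put $\eta=1/(10k^2)$. The first PEV, called the leader, arrives at time 0. As its battery fills, it passes through the stages
$$\text{pulse }1,\ \text{rest }1,\ \text{pulse }2,\ \dots,\ \text{rest }k-1,\ \text{pulse }k.$$
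Pulse $j$ has energy $j^{-2}$ and limit $j^3$, so its least duration is $w_j=j^{-5}$. Each rest has energy $\eta$ and limit $\eta$, so its least duration is 1. Put
$$o_j=\sum_{i<j}(w_i+1),\qquad\Lambda(u)=\sum_{j=1}^k\big(j^{-2}u^{-3}-w_j\big)^+\quad(1\le u\le k).$$
Thus $\Lambda(u)$ is the extra time needed if the rate is capped at $u^3$. We have $\Lambda(1)<1$ and $\Lambda(k)=0$. All PEVs depart at $T=o_k+w_k+\Lambda(1)<k+1$.

*Step 2: The followers.* Let $n=200(k-1)$. For $0\le m\le n$, put
$$u_m=1+m/200,\qquad J_m=\lceil u_m\rceil,\qquad\sigma_m=\Lambda(1)-\Lambda(u_m).$$
Almost everywhere, $|\Lambda'(u)|\le3u^{-4}\sum_{j>u}j^{-2}\le6u^{-5}$. Also $J_m\le u_{m-1}+1\le2u_{m-1}$. Therefore
$$0<\sigma_m-\sigma_{m-1}\le\tfrac{6\cdot32}{200}\,J_m^{-5}\le w_{J_m}. \tag{4}$$

Follower $m\in\{1,\dots,n\}$ arrives at $\sigma_{m-1}$. On $[\sigma_{m-1},T]$, its only admissible profile is
$$\frac1n+\psi_m,\qquad\text{where }\ \psi_m=\sum_{j\le J_m}4j^2\,\mathbf 1_{[o_j+\sigma_{m-1},\,o_j+\sigma_m)}.$$
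Any positive step profile can be forced by a state-dependent limit: let $U(z)$ be the value of the profile at the moment when energy $z$ has been delivered.

*Step 3: OA keeps the leader idle.* Suppose that the leader has received nothing by time $\sigma_{m-1}$. We show that every optimal plan made after follower $m$ arrives keeps it idle until $\sigma_m$.

On $[\sigma_{m-1},T]$, the followers draw $m/n+E$, where $E=\psi_1+\dots+\psi_m\le4k^2$. The constant $m/n$ does not affect the choice, so OA minimizes $\int(x^2+2Ex)$ over the continuations $x$ of the leader.

Assign the multiplier $\lambda_j=\min\{j,u_m\}^3$ to pulse $j$, and the multiplier $(\lambda_j^2+\eta^2)/(2\eta)$ to rest $j$. For a continuation $x$, let $\nu(t)$ be the multiplier of its stage at time $t$. A boundary between stages belongs to the later stage. Since the energy of each stage is fixed, $\int\nu x$ does not depend on $x$. Hence OA maximizes the integral of the *gain*
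$$g=2(\nu-E)x-x^2.$$
The multiplier of a rest is at least $5k^2\ge E+\eta$, so
$$g\le\big((\lambda_j-E)^+\big)^2\ \text{ in pulse }j,\qquad g\le\lambda_j^2-2\eta E\ \text{ in rest }j. \tag{5}$$

Let $x^\circ$ be idle until $\sigma_m$, and then run each pulse $j$ at rate $\lambda_j$ and each rest at rate $\eta$. It finishes exactly at $T$. For $j\le J_m$, it enters pulse $j$ at time $o_j+\sigma_m$. We have $E=0$ while it charges a pulse, and $E=4>\lambda_1$ while it is idle. Thus $x^\circ$ attains (5) almost everywhere.

The intervals $I_j=[o_j,\,o_j+w_j+\Lambda(1)]$ are disjoint. Between $I_j$ and $I_{j+1}$, every continuation is in rest $j$. On $I_j$, it is in rest $j-1$, pulse $j$ or rest $j$. We compare an arbitrary continuation $x$ with $x^\circ$ at a time $t\in I_j$.

- *Case 1: $j>J_m$.* Here $E=0$ and $\lambda_{j-1}=\lambda_j$, so the three bounds in (5) coincide.
- *Case 2: $j\le J_m$ and $t\ge o_j+\sigma_m$.* Here $E=0$, and $x^\circ$ gains $\lambda_j^2$, the largest of the three bounds.
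- *Case 3: $j\le J_m$ and $t<o_j+\sigma_{m-1}$.* Both profiles are in rest $j-1$. For $j=1$, these times are already past.
- *Case 4: $j\le J_m$ and $o_j+\sigma_{m-1}\le t<o_j+\sigma_m$.* Here $E=4j^2$, and by (4) no continuation has reached rest $j$. If $j\ge2$, then $x^\circ$ is in rest $j-1$ and gains $(j-1)^6-8\eta j^2>(j-1)^6-1$. The gain in pulse $j$ is at most
$$\big((j^3-4j^2)^+\big)^2\le\big((j-1)^3-1\big)^2\le(j-1)^6-1.$$
If $j=1$, then $x^\circ$ gains 0, while $x$ gains $-6x-x^2$.

So $x^\circ$ maximizes the gain pointwise. By Case 4 with $j=1$, every optimal $x$ vanishes on $[\sigma_{m-1},\sigma_m)$.

*Step 4: The costs.* By induction, OA keeps the leader idle until $\sigma_n=\Lambda(1)$. It must then run every stage at its limit, so
$$\|p_N\|^2\ge\sum_{j\le k}j^6w_j\ge k^2/2.$$
Offline, start the leader at time 0 and run all pulses at rate 1. The total rate is then at most $2+\sum_m\psi_m$. The $\psi_m$ have disjoint supports, and (4) gives $\|\psi_m\|^2\le J_m^{-5}\sum_{j\le J_m}16j^4\le16$. Hence $\|s^*\|^2\le8T+32n=O(k)$. Since $N=n+1\le200k$, the ratio is $\Omega(N)$. ∎

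## IV. DERIVATION OF THE COMPETITIVE RATIO UNDER CONVEX CONSTRAINTS

### A. A Maximal Inequality for Successive Plans

By (2), the loss of OA is controlled by the largest load ever planned for each time. Property (3) bounds this maximum.

**Lemma 3.** If $p_0=0,p_1,\dots,p_N\in L^2$ satisfy (3), then
$$\big\|\max_j|p_j|\big\|\le\Big(\frac{\ln N}{\pi}+3\Big)\|p_N\|.$$

*Proof:* We may assume that $N\ge2$ and $\|p_N\|=1$. Put $F_j=\|p_j\|^2$. Define $P:[0,1]\to L^2$ by $P(F_j)=p_j$ and linear interpolation. This is well defined, because $F_j=F_k$ implies $p_j=p_k$. We claim that
$$\|P(v)-P(u)\|^2\le|v-u|. \tag{6}$$
Within one interpolation interval, this is immediate from (3). Otherwise, for $u<v$, the difference is a convex combination of vectors $p_k-p_j$ with $j\le k$. The same combination of the numbers $F_k-F_j$ equals $v-u$, and convexity of the squared norm gives (6).

Put $Q_l=P(l/N)-(l/N)p_N$. Since $Q_0=Q_N=0$, we regard $l$ as an element of $\mathbb Z_N$. Each $F_j$ lies within $1/(2N)$ of a grid point $l_j/N$, so $\sum_j\|p_j-P(l_j/N)\|^2\le1/2$. Consequently,
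$$\big\|\max_j|p_j|\big\|\le\big\|\max_l|Q_l|\big\|+1+\tfrac1{\sqrt2}. \tag{7}$$

Expand $Q_l=\sum_{k=0}^{N-1}\hat Q_ke^{2\pi\mathrm ikl/N}$. With $u=l/N$, we have $Q_l=(1-u)P(u)-u(P(1)-P(u))$. Thus
$$\|Q_l\|\le(1-u)\sqrt u+u\sqrt{1-u}\le\tfrac1{\sqrt2},$$
and the mean $\hat Q_0$ obeys the same bound.

Fix $1\le h<N$, and put $Y_l=Q_{l+h}-Q_l+(h/N)p_N$ for $0\le l<N$. If $l+h\le N$, then $Y_l$ is an increment of $P$ over an interval of length $h/N$, so $\|Y_l\|^2\le h/N$. For the other $h-1$ values of $l$, it is a sum of two increments of total length $h/N$, so $\|Y_l\|^2\le2h/N$. The mean of the $Y_l$ is $(h/N)p_N$. Subtracting its squared norm gives
$$\frac1N\sum_l\|Q_{l+h}-Q_l\|^2\le\frac hN.$$
By Parseval's identity and the symmetry $h\leftrightarrow N-h$,
$$4\sum_{k=1}^{N-1}\sin^2\!\Big(\frac{\pi kh}N\Big)\|\hat Q_k\|^2\le\frac{\min\{h,N-h\}}N. \tag{8}$$

Parseval's identity for the indicator of $k$ consecutive points of $\mathbb Z_N$ states that
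$$\sum_{h=1}^{N-1}\frac{\sin^2(\pi kh/N)}{\sin^2(\pi h/N)}=k(N-k).$$
Divide (8) by $\sin^2(\pi h/N)$ and sum over $h$, using $1/\sin^2x\le1+1/x^2$ on $(0,\pi/2]$. With $H_N$ the harmonic number, we obtain
$$\sum_{k=1}^{N-1}4k(N-k)\|\hat Q_k\|^2\le\frac{2NH_N}{\pi^2}+\frac N4.$$
Since $\sum_{k=1}^{N-1}\frac1{4k(N-k)}\le\frac{H_N}{2N}$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{k\ge1}\|\hat Q_k\|\Big)^2\le\frac{H_N^2}{\pi^2}+\frac{H_N}8\le\Big(\frac{H_N}\pi+\frac\pi{16}\Big)^2.$$
Finally, $\max_l|Q_l|\le\sum_k|\hat Q_k|$. Substitute into (7), and use $H_N\le1+\ln N$ and $\frac1\pi+\frac\pi{16}+1+\sqrt2<3$. ∎

### B. A Matching Instance

The instance is built from translates of a logarithmic spike. For $1\le r<S$, define on $\mathbb R$
$$\phi_{r,S}(\xi)=\frac1\pi\ln\frac{S}{\min\{S,\max\{r,|\xi|\}\}}.$$
It is nonnegative, constant on $[-r,r]$, and zero outside $[-S,S]$.

**Lemma 4.** We have $\|\phi_{r,S}\|^2\le S$. For $h\ge0$,
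$$\|\phi_{r,S}(\cdot-h)-\phi_{r,S}\|^2\le\min\{h,\ h^2/r\}.$$

*Proof:* The first bound follows from $\int_0^1\ln^2\xi\,d\xi=2$. The spike is a 1-Lipschitz function of $\pi^{-1}\ln|\xi|$, so the difference is bounded in absolute value by that of $\pi^{-1}\ln|\xi/(\xi-h)|$. This function is the Hilbert transform of $\mathbf 1_{[0,h]}$ and has squared norm $h$. The bound $h^2/r$ follows from $\|\phi_{r,S}'\|^2\le2/(\pi^2r)$. ∎

Let $n$ be large. Put
$$\gamma=(\ln n)^{-1/2},\qquad R=e^{1/\gamma},\qquad r=\frac{40R}{\gamma^2},\qquad S=\frac n{\ln^4n},$$
so that $2\le R<R+1<r<S$. Also put
$$\beta=\frac1{\pi\sqrt{20\gamma}},\qquad\varepsilon=\frac{1+\gamma/6}{2\beta},\qquad\omega=\pi\gamma\,\phi_{1,R}.$$
Then $\varepsilon^2=O(\gamma)$. The function $\omega$ equals 1 on $[-1,1]$, and $\omega(\xi)=1-\gamma\ln|\xi|$ for $1\le|\xi|\le R$.

Reserve three disjoint blocks of time after time $n+1$, and write a profile on them as a triple. The first two blocks each carry a coordinate $\xi\in[-S,n+S]$. The third has length 1 and carries a constant rate. For $0\le u\le n$, define
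$$A_u(\xi)=\sqrt{1-\gamma}\,\phi_{r,S}(\xi-u),\qquad B_u(\xi)=\beta\,\omega(\xi-u-1),$$
$$c_u=\sqrt{u+10S/\gamma},\qquad E_u=\varepsilon\mathbf 1_{[-R,u]}.$$

A leader has the options $y_u=(A_u,\,B_u+E_0,\,c_u)$ for $0\le u\le n$. Follower $t\in\{1,\dots,n\}$ has the two options
$$e_t=(0,\ \varepsilon\mathbf 1_{[t-1,t]},\ 0),\qquad f_t=(\kappa\mathbf 1_{[t-1,t]},\ 0,\ 0),$$
where
$$\kappa=\frac{\varepsilon\beta+2\varepsilon^2}{H},\qquad H=\frac{\sqrt{1-\gamma}}\pi\ln\frac Sr.$$

The option $f_t$ is much smaller than $e_t$, but the leader's spike $A_t$ covers it just when follower $t$ must decide. The follower therefore takes $e_t$. This pushes the leader on to a costlier option, whose spike covers the next follower. The intended plan after $t$ followers is
$$P_t=y_t+e_1+\dots+e_t=(A_t,\ B_t+E_t,\ c_t).$$

**Lemma 5.** For $0\le t\le n$, we have $\langle P_t,y_u-y_t\rangle>0$ for every option $y_u$ with $u\ge t-1$ and $u\ne t$. For $t\ge1$, we also have $\langle P_t,f_t-e_t\rangle>0$.

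*Proof:* Since $A_t=H$ on $[t-1,t]$, we have $\langle P_t,f_t\rangle=\kappa H$. This exceeds $\varepsilon\beta+\varepsilon^2\ge\langle P_t,e_t\rangle$, which proves the second claim.

For the first claim, put $h=|u-t|$. Translates have equal norms, so
$$2\langle P_t,y_u-y_t\rangle=2c_t(c_u-c_t)-V(h)+2\langle E_t,B_u-B_t\rangle, \tag{9}$$
where, by Lemma 4,
$$V(h):=\|A_u-A_t\|^2+\|B_u-B_t\|^2\le(1-\gamma)\min\{h,h^2/r\}+\frac{\gamma h}{20}.$$
For $h\le2S$, we have $(c_u-c_t)^2\le\gamma h^2/(40S)\le\gamma h/20$, and so
$$2c_t(c_u-c_t)=(u-t)-(c_u-c_t)^2\ge(u-t)-\frac{\gamma h}{20}.$$
Moreover, $\langle E_t,B_u\rangle=\varepsilon\beta\int_{-\infty}^{t-u-1}\omega$.

*Case 1: $u=t-1$.* The last term of (9) equals $2\varepsilon\beta=1+\gamma/6$. Since $1/r\le\gamma/20$, expression (9) is at least $\gamma/6-3\gamma/20>0$.

In the remaining cases $u=t+h$. The last term of (9) is then $-W(h)$, where
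$$W(h)=(1+\gamma/6)\int_1^{h+1}\omega.$$
The function $\omega$ is nonincreasing on $[1,\infty)$, and $\int_1^2\omega=1-\gamma(2\ln2-1)\le1-\gamma/3$. Each unit interval thus contributes at most $1-\gamma/6$ to $W$, and at most $R$ of them contribute. Hence
$$W(h)\le\min\{(1-\gamma/6)h,\ R\}\qquad(h\ge1).$$

*Case 2: $1\le h\le2R/\gamma$.* Here $h^2/r\le\gamma h/20$, so (9) is at least $\gamma h/6-3\gamma h/20>0$.

*Case 3: $2R/\gamma<h\le2S$.* Expression (9) is at least $h-(1-\gamma)h-\gamma h/10-R=0.9\gamma h-R>0$.

*Case 4: $h>2S$.* Viewed as functions of a real variable $h\ge2S$, both $V$ and $W$ are constant, while $c_{t+h}$ increases. Positivity follows from Case 3 at $h=2S$. ∎

Call an online algorithm a *speed-up of OA* if it solves the OA problem from its own state at every arrival, and possibly at other times, and never charges a PEV more slowly than its current plan prescribes. ORCHARD has this form for every $q\ge1$.

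**Theorem 3.** Under convex constraints, the competitive ratio $\rho_N$ of OA on instances with at most $N$ PEVs satisfies
$$\frac4{\pi^2}\ln^2N\,\Big(1-O\big((\ln N)^{-1/2}\big)\Big)\ \le\ \rho_N\ \le\ 4\Big(\frac{\ln N}\pi+3\Big)^2.$$
The lower bound holds when every $\mathcal X_i$ is a polytope, and it holds for every speed-up of OA.

*Proof:* Each $\mathcal C_j$ is convex, so (1) holds. Lemmas 1 and 3 give
$$\|p_N\|^2\le2\Big(\frac{\ln N}\pi+3\Big)\|p_N\|\,\|s^*\|,$$
which is the upper bound.

For the lower bound, take $n=N-1$. The leader arrives at time 0, and follower $t$ arrives at time $t$. We modify their options in two ways, using a small $\eta>0$.

- Add a *pilot charge* of rate $\eta$ to $y_u$ on $[0,u+1)$, and to $e_t$ on $[t,t+1)$.
- Append a final block of length $1/\eta$. On it, top up each option at a constant rate so that all options of the same PEV deliver the same energy.

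Each PEV's admissible set is the convex hull of its modified options. All PEVs depart at the end of the final block. For fixed $n$, the norms of the modifications tend to zero with $\eta$. We may therefore assume that the finitely many strict inequalities in Lemma 5 hold for the modified options.

We show by induction that the unique optimal choice at time $t$ is $y_t,e_1,\dots,e_t$. For $t=0$, this follows from Lemma 5. Suppose that it holds at all earlier arrivals. The leader has then been charged at rate $\eta$ throughout $[0,t)$, so its continuations are exactly the convex combinations of the $y_u$ with $u\ge t-1$. Each earlier follower has received its full pilot charge and is pinned to its option $e$. By Lemma 5, any choice other than the intended one has a total $p$ with $\langle P_t,p-P_t\rangle>0$, and hence $\|p\|>\|P_t\|$. This completes the induction.

Before time $n+1$, these plans charge every PEV at the largest rate that any of its admissible profiles allows. From time $n+1$ on, every PEV is pinned to one option. Every speed-up of OA therefore produces the same schedule, at a cost of at least $c_n^2\ge n$.

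Offline, choose $y_0,f_1,\dots,f_n$. Before the modifications, this schedule has norm at most $\|y_0\|+\kappa\sqrt n$. By Lemma 4,
$$\|y_0\|=O\big(\sqrt{S/\gamma}\big)=O\big(\sqrt n\,(\ln n)^{-7/4}\big).$$
Also $\varepsilon\beta+2\varepsilon^2=\frac12+O(\gamma)$ and $\ln(S/r)=(1-O(\gamma))\ln n$. Thus $\kappa=(1+O(\gamma))\,\pi/(2\ln n)$. For sufficiently small $\eta$,
$$\|s^*\|^2\le(1+O(\gamma))\,\frac{\pi^2n}{4\ln^2n},$$
and the lower bound follows. ∎

## V. A RE-PLANNING ALGORITHM WITH CONSTANT COMPETITIVE RATIO

### A. Algorithm Description

OA forgets a load as soon as it removes that load from its plan. HWM instead maintains a mark $M_j$, starting from $M_0=0$. When PEV $j$ arrives, it performs two steps.

*Step 1:* Choose continuations whose sum $p_j\in\mathcal C_j$ minimizes $\|\max\{M_{j-1},p\}\|$, where the maximum is pointwise. Follow them until the next arrival.

*Step 2:* Set $M_j=\max\{M_{j-1},p_j\}$.

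Step 1 has the same constraints as the OA problem, and its objective is still convex.

### B. Optimality

We use two known results on online load balancing with unrelated machines. In that problem, job $j$ has weight $w_{ij}$ on machine $i$ and must be assigned on arrival. The cost is the sum of the squared machine loads. No deterministic algorithm has ratio below $3+2\sqrt2$ [10]. No algorithm that may split jobs among machines has ratio below 4 [11, Theorem 1.3].

**Theorem 4.**

1. Under tapering limits, the choices available to HWM are exactly those available to OA.
2. Under convex constraints, HWM is 4-competitive.
3. Under arbitrary battery constraints, HWM is $(3+2\sqrt2)$-competitive.

No deterministic online algorithm improves the constant in 2) or in 3) on the respective class.

*Proof:* 1) Suppose inductively that the history is one of OA and that $M_{j-1}=p_{j-1}$. By Theorem 1, the optimal OA total $p^\circ$ satisfies $p^\circ\ge M_{j-1}$. For every $p\in\mathcal C_j$,
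$$\|\max\{M_{j-1},p\}\|\ge\|p\|\ge\|p^\circ\|=\|\max\{M_{j-1},p^\circ\}\|.$$
Equality holds throughout exactly when $p=p^\circ$. Hence the minimizers coincide, and $M_j=p_j$.

For 2) and 3), note that the realized total rate is at most $M_N$. The mark $M_j$ has least norm in
$$\mathcal G_j=\{M:\ M\ge M_{j-1}\text{ and }M\ge p\text{ for some }p\in\mathcal C_j\}.$$
By (F1), which also holds for HWM, this set contains $M_{j-1}+x_j^*$.

2) The set $\mathcal G_j$ is convex, so
$$\|M_j\|^2-\|M_{j-1}\|^2\le2\langle M_j,M_j-M_{j-1}\rangle\le2\langle M_j,x_j^*\rangle\le2\langle M_N,x_j^*\rangle.$$
Summing gives $\|M_N\|\le2\|s^*\|$.

3) We have
$$\|M_j\|^2-\|M_{j-1}\|^2\le2\langle M_N,x_j^*\rangle+\|x_j^*\|^2.$$
Summing gives $\|M_N\|^2\le2\|M_N\|\,\|s^*\|+\|s^*\|^2$, and so $\|M_N\|\le(1+\sqrt2)\|s^*\|$.

For optimality, we embed load balancing. Jobs with a zero weight can be discarded. Machine $i\ge1$ becomes the time interval $[i,i+1]$. Job $j$ becomes a PEV that arrives at time $1-2^{1-j}$ and has one option for each eligible machine $i$, charging at rate $w_{ij}$ on that machine's interval.

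Give these options small pilot charges on disjoint subintervals of $[1-2^{1-j},1-2^{-j})$, and top them up to equal energy as in Theorem 3. Choose the modifications to have norm at most $\delta2^{-j}\min_iw_{ij}$. They then increase the norm of the optimal assignment by a factor of at most $1+\delta$.

The pilot charges fix the option, or the convex combination of options, before the next arrival. A $\rho$-competitive charging algorithm therefore yields a $\rho(1+\delta)^2$-competitive load-balancing algorithm. That algorithm is integral if the admissible sets consist of the options themselves, and fractional if they are the convex hulls. The cited lower bounds apply as $\delta\to0$. ∎

## VI. CONCLUSIONS

For quadratic cost, the guarantee behind OA extends from constant rate limits to all tapering limits, but it is not a consequence of convexity or of optimal re-planning. The competitive ratio of OA is $(4/\pi^2+o(1))\ln^2N$ under general convex constraints and $\Theta(N)$ under general state-dependent limits. Remembering the largest load ever planned for each time restores a constant ratio and changes nothing under tapering limits.

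Two physically natural cases remain open: limits that first rise and then taper, and bounds on how quickly the charging rate may change. We do not know whether OA has a constant ratio in either case.
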